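# Logistic Boosting Needs Polynomially Many Rounds for Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of rounds that boosting with the logistic loss needs under the weak learning assumption. Suppose the weak learner has error $\beta=(1-\gamma)/2$, with $\beta$ bounded away from zero. For small $\varepsilon$, the best choice of learning rates reaches training error $\varepsilon$ after
$$\Theta\big(\gamma^{-2}\,\varepsilon^{-1/\log_2(1/\beta)}\big)$$
rounds in the worst case. The upper bound improves on the known $O(\gamma^{-2}\varepsilon^{-1})$ and rests on a time-weighted version of the loss. The lower bound holds for all nonnegative step sizes, so LogitBoost, FilterBoost and MadaBoost can be exponentially slower than AdaBoost. We also analyze greedy coordinate descent on separable data, where the corresponding exponent is $1/2$.

## 1 Introduction

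Given a weak learner with edge $\gamma$, AdaBoost reaches training error $\varepsilon$ in $O(\gamma^{-2}\log(1/\varepsilon))$ rounds (Freund & Schapire, 1997). No general boosting algorithm does better (Freund, 1995). In practice its exponential loss is usually replaced by the logistic loss (Friedman et al., 2000; Friedman, 2001; Collins et al., 2002), which keeps the example weights bounded. Here the theory is much weaker. Duffy & Helmbold (1999) showed that such losses have the boosting property. The bound for FilterBoost (Bradley & Schapire, 2007) is $O(\gamma^{-2}\varepsilon^{-1})$, as is the bound for a variant of the closely related MadaBoost (Domingo & Watanabe, 2000). To our knowledge, it has remained open whether this exponential gap belongs to the algorithms or to their analyses.

There was reason to blame the analyses. Telgarsky (2012; 2013) proved linear convergence for the logistic loss under weak learnability. His constants are exponential in the number of examples $m$, but he observed much better behavior in experiments. Sun et al. (2014) obtained linear rates for tree-based variants that clamp the predicted probabilities.

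More recently, Axiotis & Sviridenko (2023) proved linear convergence for logistic regression on separable data with no exponential factors. Their key idea is *multiplicative smoothness* (see also Ji & Telgarsky, 2018). The curvature of the loss shrinks together with the loss, so the learning rate may grow in inverse proportion. Their algorithms inspect the whole gradient, whereas a booster must use whatever hypothesis it is handed.

**Our work.** We settle the question for boosting. Let $\beta=(1-\gamma)/2$ be the error of the weak learner and let
$$a=\log_2(1/\beta)>1 .$$
Using a time-weighted version of the loss, along with a curvature bound related to multiplicative smoothness, we show that $O(a\gamma^{-2}\varepsilon^{-1/a})$ rounds suffice. We then give a weak learner that forces $\Omega(a^{-2}\gamma^{-2}\varepsilon^{-1/a})$ rounds, however the step sizes are chosen. So AdaBoost reduces the error by a fixed factor in each round, while logistic boosting must *double* its number of rounds to reduce the error by a factor $\beta$. A small amount of weight decay removes this obstacle.

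**Table 1.** Rounds needed for training error $\varepsilon$, with $\beta$ bounded away from zero.

| Algorithm | Source | Rounds |
|---|---|---|
| AdaBoost | Freund & Schapire (1997) | $O(\gamma^{-2}\log(1/\varepsilon))$ |
| Logistic boosting | Bradley & Schapire (2007) | $O(\gamma^{-2}\varepsilon^{-1})$ |
| Logistic boosting, step $\gamma/8$ | Theorem 4.1 | $O(\gamma^{-2}\varepsilon^{-1/a})$ |
| Logistic boosting, any steps | Theorem 4.2 | $\Omega(\gamma^{-2}\varepsilon^{-1/a})$ |
| Logistic boosting with weight decay | Theorem 4.4 | $O(\gamma^{-2}\log^2(1/\varepsilon))$ |

### 1.1 Greedy coordinate descent

If the weak learner always returns the best hypothesis of a class closed under negation, boosting becomes greedy coordinate descent. This is the setting of Telgarsky (2012). The linear rates of Axiotis & Sviridenko (2023) apply to modified versions of this method, which either stop large coordinates from growing or re-optimize all selected coordinates.

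**Our work.** We show that some modification is necessary. There are instances with constant margin and $O(\log m)$ features on which the plain method needs $m^{1/2-\delta}$ iterations to separate the data, even with exact line search. With short steps, $\widetilde O(\sqrt m/\gamma^2)$ iterations always suffice.

## 2 Preliminaries

**Notation.** We absorb the labels into the hypotheses. A hypothesis is then a vector $\mathbf h\in\{\pm1\}^m$, which is *right* on example $i$ if $h_i=1$ and *wrong* otherwise. A combination of hypotheses is described by its vector of margins $\mathbf z\in\mathbb R^m$. Its training error $\mathrm{err}(\mathbf z)$ is the fraction of $i$ with $z_i\le0$. We write $y^-=\max\{-y,0\}$.

**Weights and losses.** A nonincreasing function $w$ is *admissible* if, for all $z\in\mathbb R$ and $x\ge0$,
$$\frac1{1+e^{z}}\le w(z)\le\min\{1,e^{-z}\},\tag{1}$$
$$w(z-x)\le e^{x}\,w(z).\tag{2}$$
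The two extremes in (1) are the logistic weights and the MadaBoost weights, and both are admissible. The loss associated with $w$ is the convex function $\ell(z)=\int_z^\infty w$. In the logistic case $\ell(z)=\ln(1+e^{-z})$. For margins $\mathbf z^t$ we write
$$f_t=\frac1m\sum_i\ell(z^t_i),\qquad W_t=\frac1m\sum_iw(z_i^t).$$
By (1), $\ell(z)\le e^{-z}$ and $\mathrm{err}(\mathbf z^t)\le2W_t$.

**Weak learners.** Let $\beta\in(0,1/2)$ and $\gamma=1-2\beta$. A *$\beta$-weak learner* returns, at margins $\mathbf z$, a hypothesis that is wrong on at most a $\beta$ fraction of the total weight. Equivalently, $\sum_iw(z_i)h_i\ge\gamma\sum_iw(z_i)$. Its choice may depend on all earlier rounds.

> **Algorithm 1** (Boosting with weights $w$)
>
> 1. Set $\mathbf z^0=\mathbf 0$.
> 2. For $t=0,1,2,\dots$:
>    - obtain $\mathbf h^t$ from the weak learner, using the weights $w(z^t_i)$;
>    - choose a step size $\alpha_t\ge0$;
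>    - set $\mathbf z^{t+1}=\mathbf z^t+\alpha_t\mathbf h^t$.

Different choices of $w$ and $\alpha_t$ give the batch forms of FilterBoost and MadaBoost. They also give LogitBoost and logistic gradient boosting with $\pm1$-valued base classifiers.

## 3 Boosting Analysis via a Time-Weighted Loss

**Multiplicative smoothness.** Axiotis & Sviridenko (2023, Lemma 3.3) bound the curvature of the logistic loss through the chain $\ell''\le|\ell'|\le\ell$. Condition (2) is the integrated form of the first inequality, and it implies the second. We use this sharper form because a weak learner promises progress in proportion to the weight.

**Lemma 3.1** (Multiplicative smoothness). *If $w$ is admissible, then $w\le\ell$, and for $|\delta|\le1$,*
$$\ell(z+\delta)\le\ell(z)-w(z)\,\delta+w(z)\,\delta^2 .$$

*Proof.* By (2), $w(z+x)\ge e^{-x}w(z)$ for $x\ge0$, and the reverse inequality holds for $x\le0$. Integrating gives $\ell(z)\ge w(z)$ and $\ell(z+\delta)-\ell(z)\le w(z)(e^{-\delta}-1)$. Finally, $e^{-\delta}-1\le-\delta+\delta^2$ for $|\delta|\le1$. ∎

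Hence a step of size $\alpha\le1$ in Algorithm 1 satisfies
$$f_{t+1}\le f_t-(\gamma\alpha-\alpha^2)\,W_t.\tag{3}$$
A step of order $\gamma$ is therefore safe even when the slope along $\mathbf h^t$ is as small as $\gamma W_t$. This corresponds to a learning rate of order $1/W_t$.

**Lemma 3.2** (From loss to error). *If $c>0$ and $f_{t+1}\le f_t-cW_t$ for all $t$, then for every $T\ge1$ some $t\in[T,2T)$ has $\mathrm{err}(\mathbf z^t)\le2f_T/(cT)$.*

*Proof.* Summing over $t\in[T,2T)$ gives $c\sum_tW_t\le f_T$, and $\mathrm{err}(\mathbf z^t)\le 2W_t$. ∎

**Weight versus loss.** Using only $f_T\le1$, Lemma 3.2 recovers the bound $O(\gamma^{-2}\varepsilon^{-1})$. If $W_t$ were comparable to $f_t$, then (3) would give linear convergence. But an example of margin $-d$ has loss about $d$ and weight at most $1$, so a weak learner can store loss in a few very negative margins. Pushing a margin that far takes time. To account for this, we replace $\ell(z)$ by
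$$\psi_t(z)=\sum_{k\ge0}\varphi(t+k)\,w(z+k\alpha),\tag{4}$$
for an increasing function $\varphi$. This is the weight that the example would collect if it were classified correctly from round $t$ on, with later rounds counting for more. Time-dependent potentials also underlie boost-by-majority and drifting games (Freund, 1995; Schapire, 2001). We show that the average of (4) never increases for a function $\varphi(t)$ that grows like $t^{a-1}$.

## 4 Boosting with a weak learner

Throughout this section $w$ is admissible. The proofs are in Appendix A.

**Theorem 4.1** (Upper bound). *With any $\beta$-weak learner and step size $\alpha_t=\gamma/8$, Algorithm 1 satisfies*
$$f_T\le3\Big(1+\frac{\gamma^2T}{64a}\Big)^{-(a-1)}\qquad\text{and}\qquad\min_{t<2T}\mathrm{err}(\mathbf z^t)\le\Big(\frac{64a}{\gamma^2T}\Big)^{a}$$
*for all $T\ge1$.*

**Theorem 4.2** (Lower bound for all step sizes). *There is an absolute constant $c>0$ with the following property. For every $\beta\in(0,1/2)$ and $m\ge m_0(\beta)$ there is a $\beta$-weak learner on $m$ examples such that, however the step sizes $\alpha_t\ge0$ are chosen,*
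$$\mathrm{err}(\mathbf z^t)>0\qquad\text{for all}\quad t\le\frac{c\,m^{1/a}}{a^2\gamma^2}.$$

The step size may depend on the whole history and on the hypothesis just received. The weak learner has two phases. In the first, it repeatedly doubles the negative margin of a set of examples while shrinking that set by a factor of about $\beta$. This leaves one example with a negative margin of order $m^{1/a}$. In the second, it answers every long step with the negation of its last hypothesis, which holds the net progress to $O(a^2\gamma^2)$ per round.

Let $T^*(\beta,\varepsilon)$ be the least number of rounds within which some step size rule reaches error at most $\varepsilon$, on every sample and against every $\beta$-weak learner. Taking $m=\lceil1/\varepsilon\rceil-1$ in Theorem 4.2 gives the following.

**Corollary 4.3.** *For all $\varepsilon\le\varepsilon_0(\beta)$,*
$$\frac{c}{a^2}\cdot\frac{\varepsilon^{-1/a}}{\gamma^2}\le T^*(\beta,\varepsilon)\le130\,a\cdot\frac{\varepsilon^{-1/a}}{\gamma^2},$$
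*where $c>0$ is an absolute constant.*

The exponent $1/a$ tends to $1$ as $\gamma\to0$. So no bound of the form $C(\gamma)\,\varepsilon^{-1+\delta}$, with fixed $\delta>0$, holds for all $\gamma$ for any of the algorithms listed after Algorithm 1.

The lower bound uses the fact that Algorithm 1 never revises a coefficient and always derives its weights from the same function $w$. Boosters that adjust the weights by projection can attain the rate of AdaBoost (Barak et al., 2009). One can also keep the weights and shrink the old coefficients, as in the method of Frank & Wolfe (1956) and the rescaled AdaBoost of Mukherjee et al. (2013). Multiplicative smoothness then gives an exponential improvement.

**Theorem 4.4** (Weight decay). *Let $\varepsilon\in(0,1)$, $L=\ln(4/\varepsilon)$, $\alpha=\gamma/8$ and $\mu=\gamma^2/(16L)$. With any $\beta$-weak learner, the update $\mathbf z^{t+1}=(1-\mu)\mathbf z^t+\alpha\mathbf h^t$ gives $f_T\le\varepsilon/2$ and $\mathrm{err}(\mathbf z^T)\le\varepsilon$ for all $T\ge16L^2/\gamma^2$.*

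## 5 Boosting with the best hypothesis

Now let $\ell$ be the logistic loss, let $\mathbf A\in[-1,1]^{m\times n}$, and let $f(\mathbf x)=\frac1m\sum_i\ell((\mathbf A\mathbf x)_i)$. The instance has *margin* $\gamma$ if $\mathbf A\mathbf u\ge\gamma\mathbf 1$ for some $\mathbf u$ with $\|\mathbf u\|_1=1$. Greedy coordinate descent starts at $\mathbf x^0=\mathbf 0$. In each iteration it selects a coordinate $j$ maximizing $|\nabla_jf(\mathbf x^t)|$ and moves it in the descent direction. The proofs for this section are in Appendix B.

**Theorem 5.1** (Upper bound). *Let $L=\ln(1/\varepsilon)\ge2$. On an instance with margin $\gamma$, greedy coordinate descent with steps of length $\gamma/L$ reaches training error at most $\varepsilon$ within $O(\gamma^{-2}\varepsilon^{-1/2}L^{3/2})$ iterations.*

**Theorem 5.2** (Lower bound). *For every $\delta>0$ there is $\gamma>0$ such that, for all large $m$, some instance with margin $\gamma$ and $O_\delta(\log m)$ columns has the following property. If every step has length at most $1$ or is no longer than the exact line search step, then greedy coordinate descent has positive training error for at least $m^{1/2-\delta}$ iterations.*

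AdaBoost separates the same instance in $O(\gamma^{-2}\log m)$ rounds. Theorem 5.2 covers the steps of Theorem 5.1, so $1/2$ is the optimal margin-independent exponent for this family of step sizes. It also covers the coordinate step size of Axiotis & Sviridenko (2023), when that is used without their modified selection rule. For exact line search itself, we only place the exponent between $1/2$ and $1$.

## 6 Numerical Example

The first phase of the lower bound can be followed by hand. Take the MadaBoost weights, unit steps, $\beta=1/4$ and $m=4^N$. Fix nested sets $V_1\supset\dots\supset V_N$ with $|V_k|=4^{N-k}$.

The weak learner is wrong exactly on $V_1$ in the first round. For $k\ge1$, it is wrong exactly on $V_{k+1}$ in rounds $2^{k-1}+1,\dots,2^k$. During these rounds every member of $V_k$ has weight $1$, so the weighted error is at most $1/4$. After $2^{N-1}$ rounds the single member of $V_N$ has margin $-2^{N-1}$, so it is still misclassified after $2^N=\sqrt m$ rounds.

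For $m=4^{15}\approx10^9$ this is $32{,}768$ rounds. The bound $(\sqrt3/2)^T$ on the error of AdaBoost guarantees zero training error after $145$.

## A Missing Proofs from Section 4

### A.1 Main lemma on the time-weighted loss

In (4) we take
$$\alpha=\frac\gamma8,\qquad q=a-1,\qquad s_0=\frac{8a}\gamma,\qquad\varphi(t)=(s_0+\alpha t)^q .$$
Note that $q=-\log_2(1-\gamma)\ge\gamma$ and $1/\beta=2^{q+1}$.

**Lemma A.1** (Cost of a mistake). *For every integer $t\ge0$ and every $z\ge-\alpha t$,*
$$\psi_{t+1}(z+\alpha)=\psi_t(z)-\varphi(t)w(z),\qquad\psi_{t+1}(z-\alpha)-\psi_{t+1}(z+\alpha)\le\frac{\varphi(t)w(z)}{\beta}.$$

*Proof.* The identity is a shift of the summation index. For the inequality, let $\Delta$ be its left side, and put $s=s_0+\alpha t$ and $d=z^-$. Then $d\le s-s_0$. The numbers
$$p_k=w(z+(k-1)\alpha)-w(z+(k+1)\alpha),\qquad k\ge0,$$
are nonnegative and sum to $P=w(z-\alpha)+w(z)$. Let $K$ be a random variable with $\Pr[K=k]=p_k/P$, so that
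$$\Delta=P\cdot\mathbb E\,(s+\alpha+\alpha K)^q .$$

By (1), $w(y+x)\le2e^{y^--x}w(y)$ for all $y$ and all $x\ge0$. Therefore
$$\Pr[K\ge j]=\frac{w(z-\alpha+j\alpha)+w(z+j\alpha)}{P}\le2e^{d+\alpha-j\alpha}.$$
So $\alpha K$ is stochastically dominated by $d+\alpha+\ln2+E$, where $E$ is a standard exponential variable. We have $(\mathbb E E^a)^{1/a}=\Gamma(a+1)^{1/a}\le a$ and $2\alpha+\ln2\le a$. Since $q\le a$, monotonicity of moments and Minkowski's inequality give
$$\mathbb E(s+\alpha+\alpha K)^q\le(s+d+2a)^q.$$
As $\varphi(t)/\beta=2(2s)^q$, it remains to show that
$$\frac{P}{2w(z)}\cdot\Big(\frac{s+d+2a}{2s}\Big)^q\le1.\tag{5}$$

**Case 1: $d\le s/2$.** By (2), the first factor is at most $e^\alpha=e^{\gamma/8}$. Since $2a\le s/4$, the second is at most $(7/8)^q\le e^{-\gamma/8}$.

**Case 2: $d>s/2$.** By (1), the first factor is at most $1/w(z)\le1+e^{-s/2}\le e^{2/s}$. We also have $d+2a\le s-(s_0-2a)\le s-6/\gamma$. So the second factor is at most $(1-3/(\gamma s))^q\le e^{-3/s}$.

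In both cases (5) holds. ∎

### A.2 Lemmas on the hard weak learner

In this subsection, the weight of a set is the unnormalized sum of $w(z_i)$ over its members.

**Lemma A.2** (Building a deficit). *Let $N\ge2$ and $m\ge1000\,\beta^{-N}$. There are an example $v$, a set $J$ of $2^N$ other examples, and a strategy for a $\beta$-weak learner that is always wrong on $v$, with the following property. For any step sizes, the strategy either continues forever, or stops with all members of $J$ at a common margin $z_J$ satisfying $z_v+z_J\le-2^{N-1}$.*

*Proof.* Let $b_1=1+e^5$ and $b_k=1+e^{-k}$ for $k\ge2$. Define $n_N=1$ and $n_{k-1}=\lceil b_k(n_k+1)/\beta\rceil$ for $k=N,\dots,1$. The numbers $x_k=\beta^{N-k}n_k$ satisfy $x_{k-1}\le b_k(x_k+2\beta^{N-k})$, so $x_0\le5\prod_kb_k<999$. Hence $n_0+2^N\le m$. Choose nested sets $V_0\supset\dots\supset V_N=\{v\}$ with $|V_k|=n_k$, and choose $J$ disjoint from $V_0$.

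The strategy has stages $k=1,\dots,N$. In a round of stage $k$, the hypothesis is wrong on $V_k$. It is also wrong on $J$ if $z_J>N$, and it is right everywhere else. Let $\sigma$ be the sum of the step sizes so far, and let $\sigma_k$ be its value at the end of stage $k$. Stage $1$ continues while $\sigma<5$, and stage $k\ge2$ continues while $\sigma<2\sigma_{k-1}-k$. By induction, $\sigma_k\ge2^k+k+2$.

We check the weak learning condition. The wrong examples have weight at most $n_k+2^Ne^{-N}\le n_k+1$. In stage $1$ all margins are below $5$. In stage $k\ge2$, the members of $V_{k-1}$ began the stage at margin $-\sigma_{k-1}$, so their margins are at most $\sigma-2\sigma_{k-1}<-k$. In both cases (1) shows that $V_{k-1}$ has weight at least $n_{k-1}/b_k\ge(n_k+1)/\beta$, as required.

Suppose that all stages end. Since $v$ is always wrong, $z_v=-\sigma$, and the sum $z_v+z_J$ starts at $0$ and never increases. If $z_J\le N$ at the start of some round of stage $N$, then from that round on $z_v+z_J\le N-\sigma_{N-1}\le-2^{N-1}$. Otherwise $J$ is wrong throughout stage $N$, and the sum decreases by $2(\sigma_N-\sigma_{N-1})\ge2(\sigma_{N-1}-N)\ge2^N$. ∎

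**Lemma A.3** (Stalling). *Let $\lambda=\ln\frac{1-\beta}\beta$. Suppose that $n$ examples $J$ have a common margin $z_J$, and that $z_v+z_J\le-S$ for another example $v$. If $n$ and $S$ exceed a constant depending only on $\beta$, then a $\beta$-weak learner can keep the training error positive for at least $S/(48\lambda^2)$ further rounds, for any step sizes.*

*Proof.* Put $\eta=e^{9\lambda}/n$. We take $n$ and $S$ large enough that
$$\frac{e^{-\lambda}}{1+e^{-S/2}}-2\eta\ge e^{-2\lambda},\qquad1+2\eta e^{4\lambda}\le e^\lambda,\qquad S\ge16\lambda.\tag{6}$$
In particular $\eta<1/2$.

All our hypotheses are right outside $J\cup\{v\}$, so we describe them as sign patterns on $J\cup\{v\}$. Call a pattern *valid* if, within this set, its wrong examples have at most $e^{-\lambda}$ times the weight of its right ones. A valid pattern has weighted error at most $\beta$.

**Forcing a pattern.** To *force* $\mathbf h$ means to return whichever of $\mathbf h$ and $-\mathbf h$ is valid, for as long as one of them is. Meanwhile the margins on $J\cup\{v\}$ stay on the line $\mathbf z+x\mathbf h$, where $\mathbf z$ is the starting point. Because $w$ is nonincreasing, $\mathbf h$ remains valid when $x$ decreases, and $-\mathbf h$ remains valid when $x$ increases. Suppose that $\mathbf h$ is valid at $x=0$ and $-\mathbf h$ is valid at $x=x_0$. Then forcing lasts at least one round, and it can end only at some $x\in(0,x_0)$.

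**The strategy.** The weak learner repeats the following cycle.

1. Force the pattern $\mathbf u$ that is right on $v$ and wrong on all of $J$.
2. Sort $J$ by decreasing margin. Among the patterns that are wrong exactly on a prefix of this order, let $\mathbf h$ be the valid one with the longest prefix. Force $\mathbf h$.

The empty prefix is valid, so $\mathbf h$ exists. Let $D=z_v+\frac1n\sum_{j\in J}z_j$, and call $\max_Jz_j-\min_Jz_j$ the *spread*. Suppose that a cycle starts with $D\le-S/2$ and spread at most $8\lambda$. We claim that:

- the cycle lasts at least one round, and the training error is positive after each of its rounds;
- if the cycle ends, the spread is still at most $8\lambda$ and $D$ has grown by at most $24\lambda^2$.

Initially $D\le-S$ and the spread is $0$, so the claim implies the lemma.

**Step 1.** Moving along $\mathbf u$ changes neither $D$ nor the spread, and $D<0$ means that some margin is negative. Let $H$ be the weight of $J$ when this step ends. Since $-\mathbf u$ is not valid, $H<e^\lambda w(z_v)\le e^\lambda$. By (2), each member of $J$ has weight at most $e^{8\lambda}H/n\le\eta$. By (1), it has a positive margin and $e^{-z_j}\le2\eta$. Consequently $z_v\le-S/2$.

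**Step 2.** Let $U$ be the weight of the chosen prefix and let $R=H-U$. Since $\mathbf u$ is not valid, the prefix is not all of $J$. Extending it by one example destroys validity, so $U+\eta>e^{-\lambda}(w(z_v)+R-\eta)$. By (1) and (6),
$$U\ge e^{-2\lambda}(1+R).\tag{7}$$
In particular the prefix contains some example $j$. Along $\mathbf h$, the sum $z_v+z_j$ is constant and at most $-S/2+8\lambda\le0$. So the training error stays positive.

Next we bound the net step. For $j\in J$, (1) and (6) give
$$w(z_j-4\lambda)\ge\frac{e^{4\lambda}e^{-z_j}}{1+e^{4\lambda}e^{-z_j}}\ge e^{3\lambda}w(z_j).$$
At $x=4\lambda$, the examples on which $\mathbf h$ is wrong therefore have weight at least $e^{3\lambda}U\ge e^\lambda(1+R)$. Those on which it is right have weight at most $1+R$. So $-\mathbf h$ is valid there, and forcing can end only at some $x\in(0,4\lambda)$.

Consider two members of $J$. If $\mathbf h$ treats them alike, their difference is unchanged. Otherwise a difference in $[0,8\lambda]$ is reduced by $2x\in(0,8\lambda)$. So the spread remains at most $8\lambda$.

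Finally, let $r$ be the fraction of $J$ on which $\mathbf h$ is right. These are the heaviest members of $J$, so (7) and $H\le e^\lambda$ give
$$r\le R/H=1-U/H\le1-e^{-3\lambda}\le3\lambda .$$
Thus $D$ grows by $x+(2r-1)x=2rx\le24\lambda^2$, which proves the claim. ∎

### A.3 Theorems

#### A.3.1 Proof of Theorem 4.1

Let $\Psi_t=\frac1m\sum_i\psi_t(z_i^t)$. All margins satisfy $z_i^t\ge-\alpha t$, so Lemma A.1 and the weak learning condition give
$$\Psi_{t+1}\le\Psi_t-\varphi(t)W_t+\frac{\varphi(t)}{\beta}\cdot\frac1m\sum_{i:\,h^t_i=-1}w(z^t_i)\le\Psi_t .$$
Since $q/s_0\le1/2$,
$$\Psi_0\le s_0^q\sum_{k\ge0}e^{q\alpha k/s_0}e^{-\alpha k}\le s_0^q\sum_{k\ge0}e^{-\alpha k/2}\le\frac{3s_0^q}\alpha .$$
Because $w$ is nonincreasing and $\varphi$ is increasing, $\ell(z)\le\alpha\sum_kw(z+k\alpha)\le\alpha\psi_T(z)/\varphi(T)$. Hence $f_T\le3(1+\alpha T/s_0)^{-q}$, which is the first claim.

By (3), Lemma 3.2 applies with $c=7\gamma^2/64$. So some $t<2T$ has
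$$\mathrm{err}(\mathbf z^t)\le\frac{384}{7\gamma^2T}\Big(\frac{64a}{\gamma^2T}\Big)^{q}\le\Big(\frac{64a}{\gamma^2T}\Big)^a.\qquad∎$$

#### A.3.2 Proof of Theorem 4.2

Let $N=\lfloor\log_{1/\beta}(m/1000)\rfloor$ and $S=2^{N-1}$, so that $S\ge m^{1/a}/4000$. The weak learner first follows Lemma A.2, during which $v$ is misclassified. If that strategy stops, the learner follows Lemma A.3 with $n=2^N$, which applies once $m\ge m_0(\beta)$. The training error is therefore positive for at least $S/(48\lambda^2)$ rounds.

It remains to check that $\lambda\le4a\gamma$. If $\beta\ge1/4$, then $\lambda=\ln(1+\gamma/\beta)\le4\gamma$. Otherwise $\gamma>1/2$ and $\lambda\le a$. ∎

#### A.3.3 Proof of Theorem 4.4

By induction $|z_i^t|\le\alpha/\mu$, so each margin changes by at most $2\alpha$ in a round. Lemma 3.1 gives
$$f_{t+1}\le f_t-(\gamma\alpha-4\alpha^2)W_t+\frac\mu m\sum_iw(z_i^t)\,z_i^t .$$
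By convexity, $w(z)z\le w(z)L+\ell(L)-\ell(z)$. Since $\gamma\alpha-4\alpha^2=\mu L$, the terms in $W_t$ cancel, leaving
$$f_{t+1}\le(1-\mu)f_t+\mu\,\ell(L).$$
We have $f_0\le1$ and $\ell(L)\le\varepsilon/4$. So $f_T\le e^{-\mu T}+\varepsilon/4\le\varepsilon/2$ for $T\ge L/\mu$. Finally, $\mathrm{err}(\mathbf z^T)\le2W_T\le2f_T$. ∎

## B Missing Proofs from Section 5

### B.1 Proof of Theorem 5.1

We combine Lemma 3.1 with a tradeoff between loss and norm of the kind used by Mukherjee et al. (2013). Let $\nu=1/L$, $\alpha=\nu\gamma$ and $G_t=\|\nabla f(\mathbf x^t)\|_\infty$. The margin assumption gives $G_t\ge\gamma W_t$, so Lemma 3.1 yields
$$f_{t+1}\le f_t-\alpha G_t+\alpha^2W_t\le f_t-(1-\nu)\alpha G_t.\tag{8}$$

Let $B=L/\gamma$. Then $f(B\mathbf u)\le\varepsilon$ and $\|\mathbf x^t-B\mathbf u\|_1\le B+\alpha t$, so convexity gives $G_t\ge(f_t-\varepsilon)/(B+\alpha t)$. Substituting in (8), and using that $f_t$ is nonincreasing and $f_0\le 1$,
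$$f_T-\varepsilon\le\exp\Big(-(1-\nu)\sum_{t<T}\frac\alpha{B+\alpha t}\Big)\le\Big(\frac B{\alpha T}\Big)^{1-\nu}.$$

By (8), Lemma 3.2 applies with $c=\alpha\gamma/2$. Take $\tau=8\sqrt{L/\varepsilon}$ and $T=\lceil\tau/(\alpha\gamma)\rceil$. Since $L\ge2$, we have $(\tau/L)^\nu\le4$. So some $t<2T$ has training error at most
$$\frac4\tau\Big(\varepsilon+\Big(\frac L\tau\Big)^{1-\nu}\Big)\le\frac\varepsilon2+\frac{16L}{\tau^2}\le\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 5.2

Mukherjee et al. (2013, Theorem 10) use a triangular matrix on which every good solution has large norm. Our matrix also has a triangular sign pattern. It does have a good solution of small norm, but the algorithm passes that solution by.

**The instance.** Fix $\theta\in(0,1/4)$ and put
$$\kappa=\theta(1-3\theta),\qquad\rho=\frac{1+\theta}{1-\theta},\qquad R=(1+\theta^2)\rho,\qquad C=2\ln\frac1\theta .$$
There are groups of examples $E_1,\dots,E_N$ with sizes
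$$n_N=1,\qquad n_k=\lceil Rn_{k+1}\rceil\ \ (2\le k<N),\qquad n_1\ge(1+e^{1+C/\kappa})\rho\,n_2 .$$
There are also two pairs of *anchor* examples. This takes $O_\theta(R^N)$ examples. Given $m$, we choose $N$ as large as possible and put the surplus in $E_1$. The columns are as follows, with all unspecified entries equal to $0$.

- For $1\le k<N$, column $k$ equals $1$ on $E_k$, $\theta$ on $E_i$ for $i<k$, and $-\kappa$ on $E_i$ for $i>k$.
- Column $+$ equals $1$ on $E_N$, $1$ on the first anchor pair, and $-1$ on the second. Column $-$ is the same with the two pairs exchanged.
- Column $0$ equals $\kappa/5$ on every example, so the instance has margin $\gamma=\kappa/5$.

Let $M_k$ be the total weight of $E_k$ and let $M=\sum_kM_k$. While column $0$ is unused, the anchors have margins $\pm y$, where $y=x_+-x_-$. The gains $g_j=-m\nabla_jf$ are then
$$g_k=M_k+\theta\sum_{i<k}M_i-\kappa\sum_{i>k}M_i,\qquad g_\pm=M_N\mp2\tanh\frac y2,\qquad g_0=\frac\kappa5(M+2).$$
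We consider the iterations that begin with $E_N$ misclassified, up to the first time it is classified correctly. In these iterations $M\ge M_N\ge1/2$.

**No coordinate decreases, and column $0$ is not used.** We have $g_0\le\kappa M$ and $g_k\ge-\kappa M$. Some gain exceeds $\kappa M$. Indeed, if $M_N>\theta M$ then $\max\{g_+,g_-\}>\theta M$, and otherwise $g_{N-1}\ge\theta(M-2M_N)\ge\theta(1-2\theta)M$. Also $g_++g_->0$, so if one of these two gains is negative, the other is larger in absolute value. Hence the selected column has positive gain and is not column $0$.

**The norm grows geometrically.** The margin of $E_N$ is $x_++x_--\kappa\sum_{k<N}x_k$, so column $+$ or $-$ must be selected before it becomes positive. For $1\le k\le N-2$, consider the first iteration that selects a column outside $\{1,\dots,k\}$, and let $\sigma_k$ be the value of $\|\mathbf x\|_1$ at its start. At that point $y=0$, and $E_{k+1},\dots,E_N$ have a common margin. For $1\le j\le N-2$,
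$$g_j-g_{j+1}=(1-\theta)M_j-(1+\kappa)M_{j+1}.\tag{9}$$
Since $n_j>\rho n_{j+1}$, this gives $g_{k+1}>\dots>g_{N-1}$. Since $n_{N-1}\ge2$, we also have $g_{N-1}\ge(2-\kappa)M_N>g_\pm$. So the selected column is $k+1$.

Then $g_{k+1}\ge g_k$, and (9) gives $M_k\le\rho M_{k+1}\le\rho n_{k+1}$. By the choice of sizes, the margin $x_k-\kappa\sum_{j<k}x_j$ of $E_k$ is at least $1+C/\kappa$ if $k=1$, and at least $-C$ otherwise. Coordinates never decrease, so
$$\sigma_1\ge1+C/\kappa,\qquad\sigma_k\ge(1+\kappa)\sigma_{k-1}-C .$$
It follows that $\sigma_{N-2}\ge(1+\kappa)^{N-3}$. Thus $E_N$ is misclassified until $x_++x_->\kappa(1+\kappa)^{N-3}$.

**Steps along columns $+$ and $-$ are short.** Column $+$ is selected only when $y\le0$, and it increases $y$. Exact line search stops where $\tanh(y/2)=M_N/2<1/2$, so at some $y<\ln3$. A step of length at most $1$ also ends at some $y<\ln3$. By symmetry $|y|<\ln3$ at all times, so each step along these two columns has length less than $3$.

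The number of iterations is therefore at least
$$\frac\kappa3(1+\kappa)^{N-3}=\Omega_\theta\big(m^{\ln(1+\kappa)/\ln R}\big).$$
The exponent tends to $1/2$ as $\theta\to0$. Choosing $\theta$ so that it exceeds $1/2-\delta$ completes the proof. ∎
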